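\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Tolerance of multipoint secant and interpolation methods to relaxation of the quasi-Newton update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quasi-Newton matrix is commonly kept nonsingular by multiplying its rank-one correction by a factor $\theta_k\in[1-\bar\theta,1+\bar\theta]$. Broyden's method with the Li-Fukushima line search converges globally and superlinearly for every $\bar\theta<1$, and Burdakov and Kamandi stated the same for multipoint secant and interpolation methods. We determine how much relaxation these two classes actually tolerate. For multipoint secant methods with independence parameter $\sigma\le1/2$ and memory depth $m\ge2$, the critical value of $\bar\theta$ lies between $\sigma/(5\sqrt m)$ and $2\sigma/\sqrt m$. Above the latter bound, the iterates can converge to a point that is not a solution, even if $\theta_k\ne1$ is used only to avoid exactly singular matrices. For interpolation methods, the critical value is zero. We also give a modified relaxation under which both classes converge globally and superlinearly for every $\bar\theta<1$.
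\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intr}

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Quasi-Newton methods for the system
\begin{equation}\label{system}
F(x)=0
\end{equation}
perform the iterations
$$
x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-B_k^{-1}F_k,
$$
where $F_k=F(x_k)$, $\lambda_k$ is a step length, and $B_k$ approximates $F'_k=F'(x_k)$. Broyden's method \cite{b-65} corrects $B_k$ by a rank-one matrix so as to fit the latest step. Multipoint secant methods \cite{gs-78,b-83,b-86} and interpolation methods \cite{bf-94,b-97} choose the correction so that it also preserves the fit to up to $m$ earlier steps, or to several earlier points. A parameter $\sigma\in(0,1)$ keeps the retained data away from degeneracy.

Any of these corrections may produce a singular matrix. The usual remedy, which goes back to Powell \cite{p-70} and was analyzed by Mor\'e and Trangenstein \cite{mt-76}, is to multiply the correction by a factor $\theta_k\in[1-\bar\theta,1+\bar\theta]$. We call this \emph{relaxation}. It does no harm to Broyden's method. Li and Fukushima \cite{lf-00} proved that, with their nonmonotone line search, this method is globally and superlinearly convergent for every $\bar\theta<1$.

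Burdakov and Kamandi \cite[Theorem~6]{bk-18} stated the same result for the multipoint secant and interpolation methods. Their proof uses the retained secant or interpolation equations, which hold when all $\theta_k=1$. A relaxed update violates one of these equations, and the later updates are designed to leave it as it is. This raises the question of how large $\bar\theta$ may be for a method with memory.

We know of no earlier answer. Zhang, O'Donoghue and Boyd \cite{zob-20} combine Powell's device with the updates of \cite{gs-78}, but they reset the matrix at every restart and derive convergence from safeguarding fixed-point steps. The divergence example in \cite{qld-26} concerns Anderson acceleration rather than relaxed updates with a line search.

The aim of this paper is to answer the question. Define the \emph{tolerance} $\theta^*$ of a class of methods as the supremum of those $\bar\theta\in[0,1)$ for which all its runs converge to a solution under the assumptions of \cite{lf-00,bk-18}. Thus $\theta^*=1$ for Broyden's method. We prove that
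\begin{equation}\label{main}
\frac{\sigma}{5\sqrt m}\le\theta^*\le\frac{2\sigma}{\sqrt m}
\end{equation}
for the multipoint secant methods with $\sigma\le1/2$ and $2\le m\le n-1$, and that
$$
\theta^*=0
$$
for the interpolation methods, whatever $\sigma$ is. In particular, \cite[Theorem~6]{bk-18} does not hold as stated. The experiments in \cite{bk-18}, in which $\theta_k$ was always one, are not affected. We also show how to relax the updates so that the tolerance of both classes becomes one.

Sections~\ref{sec:QN} and~\ref{sec:alg} describe the updates and the algorithms. The convergence theorems are proved in Section~\ref{sec:conv}, and the counterexamples are constructed in Section~\ref{sec:counter}. Section~\ref{sec:concl} lists what remains open.

\section{Relaxed quasi-Newton updates}
\label{sec:QN}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Put
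$$
s_k=x_{k+1}-x_k,\qquad y_k=F_{k+1}-F_k,\qquad r_k=y_k-B_ks_k.
$$
The updates under study are
\begin{equation}\label{update}
B_{k+1}=B_k+\theta_k\frac{r_kc_k^T}{\|c_k\|^2},\qquad|\theta_k-1|\le\bar\theta.
\end{equation}

Following \cite{bk-18}, we call nonzero vectors \emph{$\sigma$-safely linearly independent} if their Gram determinant, after normalization to unit length, is at least $\sigma^2$. We say that $l+1$ points are in \emph{$\sigma$-stable general position} if some $l$ of their differences are $\sigma$-safely linearly independent. The two classes of methods \cite[Algorithms~3 and~4]{bk-18} differ in the choice of $c_k$.

A \emph{multipoint secant method} of depth $m\le n-1$ starts with $T_0=\emptyset$. At iteration $k$, it selects
$$
T_{k+1}\subseteq(T_k\cup\{k\})\cap\{k-m,\dots,k\},\qquad k\in T_{k+1},
$$
such that $\{s_i\}_{i\in T_{k+1}}$ are $\sigma$-safely linearly independent. Then $c_k$ is the component of $s_k$ orthogonal to the other selected steps.

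An \emph{interpolation method} starts with $I_0=\{0\}$. It selects
$$
I_{k+1}\subseteq(I_k\cup\{k+1\})\setminus\{k-n\},\qquad k,k+1\in I_{k+1},
$$
such that $\{x_i\}_{i\in I_{k+1}}$ are in $\sigma$-stable general position. Then $c_k$ is the component of $s_k$ orthogonal to all $x_i-x_k$ with $i\in I_{k+1}$, $i<k$.

In both cases, $c_k^Ts_k=\|c_k\|^2$ and $0<\|c_k\|\le\|s_k\|$. The smallest admissible sets give Broyden's choice $c_k=s_k$.

Formula \eqref{update} gives $B_{k+1}s_k=y_k-(1-\theta_k)r_k$, and it does not change $B_k$ on the retained directions. By induction, the multipoint secant methods satisfy
\begin{equation}\label{defect}
B_ks_i=y_i-(1-\theta_i)r_i,\qquad i\in T_k,
\end{equation}
and the interpolation methods satisfy
\begin{equation}\label{defect2}
B_k(x_j-x_i)=F_j-F_i-\sum_{l=i}^{j-1}(1-\theta_l)r_l,\qquad i,j\in I_k,\quad i<j.
\end{equation}
These identities explain our results. The defect in \eqref{defect} can be magnified by about $1/\sigma$ at each of $m$ later iterations, in mutually orthogonal directions. The defect in \eqref{defect2} does not shrink with $\|x_j-x_i\|$, so it can be magnified without bound when the iterates return close to an earlier point.

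This suggests that the defect should not be stored. Set $\hat B_0=B_0$ and consider the \emph{modified relaxation}
\begin{equation}\label{modified}
\hat B_{k+1}=\hat B_k+\frac{(y_k-\hat B_ks_k)c_k^T}{\|c_k\|^2},\qquad
B_{k+1}=(1-\theta_k)B_k+\theta_k\hat B_{k+1}.
\end{equation}
It agrees with \eqref{update} whenever $B_k=\hat B_k$, so the second matrix is needed only after an iteration with $\theta_k\ne1$. If $B_k$ is nonsingular, then $\det B_{k+1}$ is a nonzero polynomial in $\theta_k$, and at most $n$ values of $\theta_k$ have to be avoided.

\section{Algorithms with Li-Fukushima line search}
\label{sec:alg}

Let $\sigma_1,\sigma_2>0$ and $\beta,\rho\in(0,1)$, and let $\{\eta_k\}$ be a positive sequence with a finite sum $\eta$. The line search of \cite{lf-00} is based on the tests
\begin{align}
\|F(x_k+p_k)\|&\le\rho\|F_k\|-\sigma_2\|p_k\|^2,\label{test1}\\
\|F(x_k+\lambda p_k)\|&\le(1+\eta_k)\|F_k\|-\sigma_1\|\lambda p_k\|^2.\label{test2}
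\end{align}
The scheme below is \cite[Algorithm~2]{bk-18}.
\begin{tabbing}
\rule{\textwidth}{1pt}\\
{\bf Algorithm~1} \ Relaxed quasi-Newton method.\\
\rule{\textwidth}{0.5pt}\\
\hspace{0.5cm}\=\hspace{0.5cm}\=\kill
\textbf{Given:} $x_0$ and a nonsingular $B_0$.\\
\textbf{for} $k=0,1,\dots$, as long as $F_k\ne0$, \textbf{do}\\
\> Set $p_k\leftarrow-B_k^{-1}F_k$.\\
\> \textbf{if} \eqref{test1} holds \textbf{then} set $\lambda_k\leftarrow1$\\
\> \textbf{else} let $\lambda_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies \eqref{test2}.\\
\> Set $x_{k+1}\leftarrow x_k+\lambda_kp_k$ and compute $c_k$ as in Section~\ref{sec:QN}.\\
\> Apply \eqref{update} with a $\theta_k\in[1-\bar\theta,1+\bar\theta]$ that makes $B_{k+1}$ nonsingular.\\
\textbf{end (for)}\\
\rule{\textwidth}{0.5pt}
\end{tabbing}
By \emph{Algorithm~2} we mean the same scheme with \eqref{modified} in place of \eqref{update}. A finite run ends at a solution, so only infinite runs are considered.

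\section{Convergence analysis}
\label{sec:conv}

We use the same assumptions as \cite{bk-18}.
\begin{description}
\item[A1.] The set $\Omega=\{x:\|F(x)\|\le e^\eta\|F_0\|\}$ is bounded.
\item[A2.] $F'$ is Lipschitz continuous on the convex hull of $\Omega$.
\item[A3.] $F'$ is nonsingular on $\Omega$.
\end{description}
In this section, $C$ denotes constants that do not depend on the iteration index. The first lemma isolates what the argument of Li and Fukushima \cite{lf-00} needs from the matrices. We include its proof for completeness.

\begin{lem}\label{lem:LF}
The iterates of Algorithms~1 and~2 belong to $\Omega$. Let A1--A3 hold, and suppose that $\zeta_k=\|r_k\|/\|s_k\|$ satisfies
\begin{equation}\label{criterion}
\sum_{k<K}\zeta_k^2\le C\Big(1+\sum_{k<K}\|s_k\|\Big)^2,\qquad K=1,2,\dots
\end{equation}
Then $\{x_k\}$ converges Q-superlinearly to a solution of \eqref{system}.
\end{lem}

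\begin{pf}
Put $\Phi_k=\|F_k\|\prod_{i\ge k}(1+\eta_i)$. Either of the two tests gives
\begin{equation}\label{descent}
\Phi_{k+1}\le\Phi_k-\min\{\sigma_1,\sigma_2\}\|s_k\|^2.
\end{equation}
Hence $x_k\in\Omega$ and $\sum\|s_k\|^2<\infty$, so the right-hand side of \eqref{criterion} is $o(K)$. By A2,
$$
\zeta'_k:=\|(B_k-F'_k)p_k\|/\|p_k\|\le\zeta_k+C\|s_k\|.
$$
Let $\mu=\max_\Omega\|F'(x)^{-1}\|$, and call $k$ \emph{good} if $\zeta'_k\le\rho/(4\mu)$. The good indices have density one, and they satisfy
\begin{equation}\label{good}
\|p_k\|\le2\mu\|F_k\|,\quad\|F_k\|\le C\|p_k\|,\quad\|F_k+F'_kp_k\|\le2\mu\zeta'_k\|F_k\|.
\end{equation}
Since $F'$ is uniformly continuous on bounded sets, we get
$$
\|F(x_k+\lambda p_k)\|\le(1-\lambda/2+o(\lambda))\|F_k\|,\qquad\lambda\to+0,
$$
uniformly over good $k$. Thus $\lambda_k$ is bounded away from zero for good $k$. Along these indices, $p_k\to0$ and $F_k\to0$. By monotonicity, $\Phi_k\to0$.

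Now \eqref{good} shows that \eqref{test1} holds for all large good $k$, and then $\Phi_{k+1}\le\rho\Phi_k$. Consequently, $\Phi_k$ decays at least geometrically, and \eqref{descent} gives $\sum\|s_k\|<\infty$. So $\{x_k\}$ converges to a solution, and \eqref{criterion} implies $\zeta'_k\to0$. Hence $\lambda_k=1$ for all large $k$, and $\|F_{k+1}\|=o(\|F_k\|)$ by \eqref{good}. In view of A3, the convergence is Q-superlinear.
\qed\end{pf}

\begin{lem}\label{lem:coef}
If unit vectors $v_1,\dots,v_l$ are $\sigma$-safely linearly independent and $c=\sum\alpha_iv_i$, then $\|\alpha\|\le5\|c\|/(3\sigma)$.
\end{lem}

\begin{pf}
We may assume $l\ge2$. The Gram matrix has trace $l$, so the product of its $l-1$ largest eigenvalues is at most $(l/(l-1))^{l-1}<e<25/9$. Its smallest eigenvalue therefore exceeds $9\sigma^2/25$.
\qed\end{pf}

The next result gives the lower bound in \eqref{main}.

\begin{thm}\label{thm:pos}
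Let A1--A3 hold, and let Algorithm~1 use a multipoint secant method of depth $m\ge1$. If
$$
\bar\theta\le\frac{\sigma}{5\sqrt m},
$$
then $\{x_k\}$ converges Q-superlinearly to a solution of \eqref{system}.
\end{thm}

\begin{pf}
Omitting terms with negative indices, denote
$$
a_k=\|B_k-F'_k\|_F,\quad\xi_k=\frac{\|r_k\|}{\|c_k\|},\quad
\psi_k^2=\frac1{9m}\sum_{i=k-m}^{k-1}\xi_i^2,\quad\omega_k=\sum_{i=k-n}^k\|s_i\|.
$$
Note that $\zeta_k\le\xi_k$. By A2 and \eqref{defect},
\begin{align*}
\|(B_k-F'_k)s_k+r_k\|&\le C\omega_k\|s_k\|,\\
\|(B_k-F'_k)s_i\|&\le(\bar\theta\xi_i+C\omega_k)\|s_i\|,\qquad i\in T_{k+1}\setminus\{k\}.
\end{align*}
The vector $c_k$ equals $s_k$ plus a linear combination of these $s_i$. Lemma~\ref{lem:coef}, the Cauchy-Schwarz inequality and the bound on $\bar\theta$ yield
\begin{equation}\label{key}
\|(B_k-F'_k)c_k+r_k\|\le(\psi_k+C\omega_k)\|c_k\|.
\end{equation}
Since $\bar\theta\le1/5$, we have $\theta_k\le6/5$ and $\theta_k(2-\theta_k)\ge24/25$. Using \eqref{update}, \eqref{key} and $2\xi_k\psi_k\le\xi_k^2/3+3\psi_k^2$, we obtain
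\begin{align*}
\|B_{k+1}-F'_k\|_F^2
&=a_k^2+2\theta_k\frac{r_k^T(B_k-F'_k)c_k}{\|c_k\|^2}+\theta_k^2\xi_k^2\\
&\le a_k^2-\theta_k(2-\theta_k)\xi_k^2+2\theta_k\xi_k(\psi_k+C\omega_k)\\
&\le a_k^2-\tfrac{12}{25}\xi_k^2+\tfrac{18}{5}\psi_k^2+C\omega_k^2.
\end{align*}
By A2, the left-hand side is at least $a_{k+1}^2-C\omega_ka_{k+1}$. We sum over $k<K$ and use $\sum_{k<K}\psi_k^2\le\frac19\sum_{k<K}\xi_k^2$. With $S_K=\sum_{k<K}\|s_k\|$, this gives
$$
a_K^2+\tfrac2{25}\sum_{k<K}\xi_k^2\le a_0^2+CS_K\max_{k\le K}a_k+CS_K^2.
$$
The right-hand side is nondecreasing in $K$, so it also bounds $\max_{k\le K}a_k^2$. Hence $\max_{k\le K}a_k\le C(1+S_K)$, and then
\begin{equation}\label{xisum}
\sum_{k<K}\xi_k^2\le C(1+S_K)^2.
\end{equation}
Lemma~\ref{lem:LF} completes the proof.
\qed\end{pf}

With the modified relaxation, no such restriction is needed.

\begin{thm}\label{thm:repair}
Let A1--A3 hold, and let Algorithm~2 use any multipoint secant or interpolation method. For all $\sigma\in(0,1)$ and $\bar\theta\in[0,1)$, the sequence $\{x_k\}$ converges Q-superlinearly to a solution of \eqref{system}.
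\end{thm}

\begin{pf}
The matrix $\hat B_{k+1}$ satisfies all selected secant or interpolation equations exactly. The vector $c_k$ lies in the span of $\sigma$-safely linearly independent differences to which these equations apply. By A2 and Lemma~\ref{lem:coef},
$$
\|(\hat B_{k+1}-F'_k)c_k\|\le C\omega_k\|c_k\|.
$$
This is \eqref{key} for the sequence $\{\hat B_k\}$, with $\psi_k=0$. The computation that follows \eqref{key}, now with unit relaxation factors, gives \eqref{xisum} for
$$
\hat\xi_k=\|y_k-\hat B_ks_k\|/\|c_k\|=\|\hat B_{k+1}-\hat B_k\|.
$$
By \eqref{modified}, the numbers $\delta_k=\|B_k-\hat B_k\|$ satisfy $\delta_0=0$ and $\delta_{k+1}\le\bar\theta(\delta_k+\hat\xi_k)$. Therefore
$$
\sum_{k<K}\delta_k^2\le\frac{\bar\theta^2}{(1-\bar\theta)^2}\sum_{k<K}\hat\xi_k^2.
$$
Since $\zeta_k\le\hat\xi_k+\delta_k$, Lemma~\ref{lem:LF} applies.
\qed\end{pf}

\section{Counterexamples}
\label{sec:counter}

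In this section, $\sigma_1,\sigma_2,\beta,\rho$ are arbitrary and $\eta_k=(k+1)^{-2}$. As is customary for such examples (see, e.g., \cite{d-02}), we construct the run first and then fit a mapping to it.

Write $x=(t,v)\in\mathbb R\times\mathbb R^{n-1}$, and let $t_k$ be the first coordinate of $x_k$. We look for a mapping of the form $F(x)=(t,f(x))$. The linear model splits accordingly:
$$
F_k+B_k(x-x_k)=(g_k(x),\ell_k(x)).
$$
We always start with $\ell_0(x)=v$. When $x_{k+1}$ has been generated, we choose a small vector $\nu_k\in\mathbb R^{n-1}$ and declare that
\begin{equation}\label{declare}
F_{k+1}=(t_{k+1},\,\ell_k(x_{k+1})+\nu_k).
\end{equation}
Then \eqref{update} gives
\begin{equation}\label{ell}
\ell_{k+1}(x)=\ell_k(x)+\nu_k\Big(1+\theta_k\frac{c_k^T(x-x_{k+1})}{\|c_k\|^2}\Big),
\end{equation}
while $g_{k+1}$ does not depend on $\nu_k$.

\begin{lem}\label{lem:fit}
Let $\|x_k\|\le2$ for all $k$, and put $d_k=\inf\{|t_i-t_j|:i\le k<j\}$. Suppose that $d_k>0$ whenever $\nu_k\ne0$, and that
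\begin{equation}\label{small}
\sum_k\frac{\|\nu_k\|}{\|c_k\|}\le\frac14,\qquad
\sum_{\nu_k\ne0}\frac{\|\nu_k\|}{\|c_k\|}\,d_k^{-p}<\infty,\quad p=1,2,\dots
\end{equation}
Then some $C^\infty$ mapping $F(x)=(t,f(x))$ takes the values $F_k$ at the points $x_k$ and satisfies A1--A3.
\end{lem}

\begin{pf}
For $\nu_k\ne0$, mollify the indicator of the $d_k/2$-neighborhood of $\{t_j:j>k\}$. This gives a smooth $\chi_k:\mathbb R\to[0,1]$, supported in a fixed bounded interval, that vanishes at $t_0,\dots,t_k$ and equals one at all later $t_j$. Its $p$-th derivative is $O(d_k^{-p})$. Set
$$
f(x)=v+\sum_{\nu_k\ne0}\chi_k(t)\,(\ell_{k+1}(x)-\ell_k(x)).
$$
At $x_i$ the sum telescopes, and $f(x_i)=\ell_i(x_i)$, as required. By \eqref{ell}, the coefficients of $\ell_{k+1}-\ell_k$ are $O(\|\nu_k\|/\|c_k\|)$, so $f$ is $C^\infty$. Moreover, $f(x)=a(t)+(I+A(t))v$ with $a$ bounded and $\|A(t)\|\le1/2$. This implies A1--A3.
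\qed\end{pf}

In our constructions, the first sum in \eqref{small} can be made as small as we please. Hence the zero set $Z_k$ of $\ell_k$ is a line close to the $t$-axis. Let $u_k$ be its direction vector with first coordinate one, and put
$$
w_k=\nabla g_k,\qquad b_k=w_k^Tu_k.
$$
We shall use four direct consequences of \eqref{update}, \eqref{declare} and \eqref{ell}.
\begin{description}
\item[P1.] $B_k$ is nonsingular if and only if $b_k\ne0$. If $\nu_k=0$, then $Z_{k+1}=Z_k$.
\item[P2.] If $\lambda_k=1$, then $x_{k+1}\in Z_k$ and
$$
w_k^Ts_k=-t_k,\qquad w_{k+1}=w_k+\theta_kt_{k+1}\frac{c_k}{\|c_k\|^2}.
$$
\item[P3.] If $x_k\in Z_k$, then $p_k=-(t_k/b_k)u_k$. If also $\nu_k=0$, then $b_{k+1}-1=(1-\theta_k)(b_k-1)$.
\item[P4.] Let $x_k\in Z_k$ and $\theta_k=1$. Let $z$ satisfy $g_{k+1}(z)=0$ and $c_k^T(z-x_k)\ne0$, and take
$$
\nu_k=-\frac{\|c_k\|^2}{c_k^T(z-x_k)}\,\ell_k(z).
$$
Then $Z_{k+1}$ passes through $x_k$ and $z$, and $g_{k+1}(x_k)=t_k$. Hence the next unit step leads to $x_{k+2}=z$, and $b_{k+1}=t_k/(t_k-t_{k+2})$.
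\end{description}
When $w_k$ is large, P4 lets us steer the run by tiny changes of $F$. The role of relaxation is to make $w_k$ grow.

\begin{thm}\label{thm:secant}
Let $2\le m\le n-1$ and $\sigma,\bar\theta\in(0,1)$. Suppose that
\begin{equation}\label{above}
\bar\theta^2\Big(1+\Big\lfloor\frac m2\Big\rfloor\frac{1-\sigma^2}{\sigma^2}\Big)>1.
\end{equation}
Then there are a $C^\infty$ mapping satisfying A1--A3 and a run of Algorithm~1, with a multipoint secant method of depth $m$, that converges to a point which does not solve \eqref{system}. In this run, $\theta_k=1$ unless this value would make $B_{k+1}$ singular, in which case $\theta_k=1-\bar\theta$.
\end{thm}

\begin{pf}
Put $J=\lfloor m/2\rfloor$, so that $J+2\le n$. By \eqref{above}, there is $\varphi\in(0,\pi/2)$ such that
$$
\sin\varphi>\sigma,\qquad\kappa:=\bar\theta\,(1+J\cot^2\varphi)^{1/2}>1.
$$
Let $h_j=(j+K)^{-2}$, $x_0=(1,0)$ and $w_0=(1/h_0,M,0,\dots,0)^T$, where first $K$ and then $M$ will be taken large. The constants in $O(\cdot)$, and in the two-sided bounds denoted by $\asymp$, do not depend on $j$, $K$ or $M$.

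The run consists of cycles $j=0,1,\dots$, each of $2J+2$ unit steps. We call $s_k$ \emph{long} for even $k$ and \emph{short} for odd $k$. Every long step starts on $Z_k$ and decreases $t$. The first step of cycle $j$ has length $h_j$. Let $M_j$ be the value of $\|w_k\|$ at the start of this cycle, and let $\varepsilon_j=1/(h_jM_j)$. We proceed inductively, assuming that $t_k\in[1/2,1]$ and that the sum of the $\varepsilon_j$ met so far is small. Both assumptions are verified below.

\emph{One cycle.} Let $u$ be the unit direction of the first step. By P2, $w_k^Tu=O(\varepsilon_jM_j)$ at the start of the cycle. So there is an orthonormal system $u,e_0,\dots,e_J$ with $w_k=M_j(e_0+O(\varepsilon_j))$. We make the $J+1$ short steps parallel to
$$
z_0=e_0+\tau_0u,\qquad z_i=e_0\cos\varphi+e_i\sin\varphi+\tau_iu,\quad i=1,\dots,J,
$$
where the numbers $\tau_i=O(\varepsilon_j)$ are chosen later. The length and sign of a short step are determined by $w_k^Ts_k=-t_k$, and the step is enforced by applying P4 at the preceding long step. At short steps we take $\nu_k=0$.

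Let $l$ be the index of the first short step. We set $\theta_l=1-\bar\theta$, and $\theta_k=1$ elsewhere in the cycle. We take $T_{k+1}=\{l,k\}$ for $l<k\le l+2J$, and $T_{k+1}=\{k\}$ otherwise.

We claim that the long steps have length $\asymp h_j$ and direction $u+O(\varepsilon_j)$, that the short steps have length $\asymp1/M_j$, and that after the short step along $z_i$ the first row of the matrix is
\begin{equation}\label{growth}
w=\bar\theta M_j\big(e_0-(e_1+\dots+e_i)\cot\varphi+O(\varepsilon_j)\big).
\end{equation}
These statements are checked step by step. Two selected steps form an angle whose sine is $1+O(\varepsilon_j)$ or $\sin\varphi+O(\varepsilon_j)$, and $2J\le m$. So the sets $T_{k+1}$ are admissible. By P2, a long step changes $w$ by $O(1/h_j)=O(\varepsilon_jM_j)$. Just before the respective short steps, we therefore have
$$
w^Tz_0=M_j(1+O(\varepsilon_j)),\qquad w^Tz_i=\bar\theta M_j(\cos\varphi+O(\varepsilon_j)),\quad i\ge1.
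$$
This gives their lengths. At a short step, P2 can be written as
$$
w_{k+1}=w_k-\theta_k\frac{t_{k+1}}{t_k}\,\frac{(w_k^Ts_k)\,c_k}{\|c_k\|^2},
\qquad\frac{t_{k+1}}{t_k}=1+O(\varepsilon_j).
$$
For $i=0$ we have $c_k=s_k$. For $i\ge1$, the component of $z_i$ orthogonal to $z_0$ is $e_i\sin\varphi+O(\varepsilon_j)$. In both cases \eqref{growth} follows.

It remains to control the next long step, and this is the purpose of $\tau_i$. Let $s_k$ be long, let $s_{k+1}$ be parallel to $z_i$, and put $\gamma=c_{k+1}^Ts_k/\|c_{k+1}\|^2$. The line $Z_{k+2}=Z_{k+1}$ contains $x_k$ and $x_{k+2}$. By P4 and P2,
$$
w_{k+2}^T(s_k+s_{k+1})=-t_k+\theta_{k+1}t_{k+2}(1+\gamma).
$$
Hence $B_{k+2}$ is singular exactly when the number
$$
q=t_k/t_{k+2}-\theta_{k+1}(1+\gamma)
$$
vanishes, and otherwise $s_{k+2}=(s_k+s_{k+1})/q$. The number $\gamma$ depends continuously on $\tau_i$. It equals $-(\tau_i+O(\varepsilon_j))$ times a positive factor $\asymp1/\varepsilon_j$, uniformly for small $|\tau_i|$. By the intermediate value theorem, we can thus meet the following requirements with $\tau_i=O(\varepsilon_j)$.

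For $i=0$, we require $1+\gamma=t_k/t_{k+2}$. Then $\theta_{k+1}=1$ would give a singular matrix, whereas $\theta_{k+1}=1-\bar\theta$ gives $q=\bar\theta t_k/t_{k+2}$. For $i\ge1$, we require $q=\|s_k+s_{k+1}\|/h_{j+1}$. In both cases, $q>0$ and $q\asymp1$. So $s_{k+2}$ has length $\asymp h_j$ and direction $u+O(\varepsilon_j)$. This proves the claim, and the next cycle starts with a step of length $h_{j+1}$.

\emph{The whole run.} By \eqref{growth}, $M_{j+1}=(\kappa+O(\varepsilon_j))M_j$. Take $K$ so large that the total length $O(\sum h_j)$ of all steps is below $1/2$. For large $M$, induction gives
$$
M_j\ge M\Big(\frac{1+\kappa}2\Big)^j,
$$
and $\sum\varepsilon_j$ is as small as we please. This justifies the inductive assumptions.

At a long step of cycle $j$, we have $\|\nu_k\|=O(1/M_j)$ by P4, and $\|c_k\|\asymp h_j$. Also $d_k\asymp h_j$, because each long step decreases $t$ by at least half its length, while the adjacent short steps are much shorter. As $M_j$ grows geometrically, \eqref{small} holds, and Lemma~\ref{lem:fit} provides $F$.

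Finally, all unit steps pass \eqref{test2}. A long step decreases $\|F\|$ by an amount $\asymp h_j$, which exceeds $\sigma_1\|s_k\|^2$ for large $K$. At a short step,
$$
\|F_{k+1}\|+\sigma_1\|s_k\|^2\le\|F_k\|+O(1/M_j),
$$
and the last term is below $\eta_k/2$ for large $M$. Thus we have constructed a run of Algorithm~1. It converges, and $\|F_k\|\ge t_k\ge1/2$ for all $k$.
\qed\end{pf}

If $\sigma\le1/2$, then $\lfloor m/2\rfloor(1-\sigma^2)\ge m/4$, so Theorem~\ref{thm:secant} gives the upper bound in \eqref{main}. For the values $\sigma=0.1$ and $n=30$ used in \cite{bk-18}, and $m=29$, it applies to every $\bar\theta\ge0.027$.

For the interpolation methods, we exploit \eqref{defect2} by letting the run return almost to a point that it has just left.

\begin{thm}\label{thm:interp}
Let $n=2$, and let $\sigma,\bar\theta\in(0,1)$ be arbitrary. Then there are a $C^\infty$ mapping satisfying A1--A3 and a run of Algorithm~1, with an interpolation method, that converges to a point which does not solve \eqref{system}. This method retains the last three iterates whenever they are in $\sigma$-stable general position.
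\end{thm}

\begin{pf}
Fix a power $\lambda$ of $\beta$ with $\lambda<\bar\theta/2$. Then fix $N\ge3$ such that
$$
\frac1{N\lambda}<\frac{\bar\theta}2,\qquad\alpha:=1-\frac1N>\sqrt\beta.
$$
Put $h_j=\sqrt\beta\,\eta_{4j}$, and let $K$ be large. We write $a\approx b$ if $a/b\to1$ as $K\to\infty$, uniformly in $j\ge K$.

The first coordinates of the iterates are prescribed in advance. We set $t_{4K}=1$ and, for $k=4j$ with $j\ge K$,
$$
t_{k+1}=t_k-Nh_j,\quad t_{k+2}=t_{k+1}+h_j,\quad t_{k+3}=t_{k+2}-\alpha h_j,\quad t_{k+4}=t_{k+2}.
$$
All these numbers are $\approx1$, and $d_k,d_{k+1}\ge h_j/N$. Only $\nu_k$ and $\nu_{k+1}$ will be nonzero. We take Broyden's choice of $c$ at iterations $k$, $k+1$ and $k+2$, and we retain three points at iteration $k+3$.

At $k=4j$ we maintain the conditions
\begin{equation}\label{invariant}
x_k\in Z_k,\qquad b_k=\frac{t_k}{Nh_j},\qquad\Big|\frac{\partial g_k}{\partial v}\Big|\ge M_j:=e^{1/h_j}.
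\end{equation}
To reach them at $k=4K$, we begin with $4K$ Broyden steps along the $t$-axis, with $\nu_i=0$ and $\theta_i=1-\bar\theta$. They leave $\partial g_i/\partial v$ unchanged, and the required $b_0$ and $t_0$ are found by solving P3 backwards. These steps decrease $t$ and have total length $O(h_K)$, so they pass \eqref{test2} with unit step length. Suppose now that \eqref{invariant} holds.

\emph{Iteration $k$.} By P3, the unit step reaches the prescribed $t_{k+1}$. Take $\theta_k=1$. Then $g_{k+1}=t$ on $Z_k$, and $\partial g/\partial v$ changes by $O(1/h_j)$. So the zero $z$ of $g_{k+1}$ with first coordinate $t_{k+2}$ lies within $O(1/M_j)$ of $Z_k$. Applying P4, we get
$$
\nu_k=O(1/M_j),\qquad b_{k+1}\approx\frac1{(N-1)h_j}.
$$

\emph{Iteration $k+1$.} The unit step reaches $z$, and $s_{k+1}=h_ju_{k+1}+O(1/M_j)$. Suppose for a moment that $\nu_{k+1}=0$. By P2, $b_{k+2}-b_{k+1}$ equals $\theta_{k+1}$ times a factor $\approx1/h_j$. By P3, the next unit step reaches the prescribed $t_{k+3}$ if
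$$
b_{k+2}=\frac{t_{k+2}}{\alpha h_j}\approx\frac{N}{(N-1)h_j}.
$$
This holds for some $\theta_{k+1}\approx1$, and the first coordinate reached has a nonzero derivative with respect to $\theta_{k+1}$. By the implicit function theorem, we can take any sufficiently small $\nu_{k+1}\ne0$ and adjust $\theta_{k+1}$ so that $t_{k+3}$ is still reached. In particular, we require $|\nu_{k+1}|\le1/M_j$.

\emph{Iteration $k+2$.} The unit step leads to $x_{k+3}\in Z_{k+2}=Z_{k+3}$. We choose $\theta_{k+2}$ so that
$$
b_{k+3}=-\frac{\lambda t_{k+3}}{\alpha h_j}.
$$
For $\nu_{k+1}=0$, P3 would give $1-\theta_{k+2}\approx-\lambda$. By P2, $b_{k+3}$ is affine in $\theta_{k+2}$, with coefficients continuous in $\nu_{k+1}$. So the same relation holds for small $\nu_{k+1}$.

These three unit steps pass \eqref{test2}. Indeed, each has length $O(\eta_k)$ and increases $\|F\|$ by at most $h_j+O(1/M_j)\approx\sqrt\beta\,\eta_k$.

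\emph{Iteration $k+3$.} By P3, $p_{k+3}=(\alpha h_j/\lambda)u_{k+3}$. Any step length of at least $\lambda/\beta$ increases $t$ by at least $\alpha\eta_k/\sqrt\beta>\eta_{k+3}t_{k+3}$. It is therefore rejected, whatever the value of $f$ at the trial point. The step length $\lambda$ increases $\|F\|$ by $\alpha h_j$ and is accepted. Hence $t_{k+4}=t_{k+2}$, as prescribed.

We have $\ell_{k+2}(x_{k+2})=\nu_{k+1}$ and $\ell_{k+2}(x_{k+4})=0$. So $x_{k+4}-x_{k+2}$ is a nonzero vector parallel to the $v$-axis, of length at most $2|\nu_{k+1}|$. For large $K$, it is almost orthogonal to $s_{k+3}$, and the points $x_{k+2},x_{k+3},x_{k+4}$ are in $\sigma$-stable general position.

We choose $\theta_{k+3}$ so that $b_{k+4}=t_{k+4}/(Nh_{j+1})$. By P3, this means $1-\theta_{k+3}\approx-\alpha/(N\lambda)$. Thus all four relaxation factors lie in $[1-\bar\theta,1+\bar\theta]$. Since $c_{k+3}$ is orthogonal to $s_{k+2}$,
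\begin{align*}
w_{k+4}^T(x_{k+4}-x_{k+2})&=w_{k+3}^Ts_{k+2}+w_{k+4}^Ts_{k+3}\\
&=(\theta_{k+2}t_{k+3}-t_{k+2})+\alpha h_jb_{k+4}\approx\lambda+\frac\alpha N.
\end{align*}
It follows that $|\partial g_{k+4}/\partial v|\ge\lambda/(2|\nu_{k+1}|)$. Taking $\nu_{k+1}$ small enough restores \eqref{invariant} for $j+1$.

For large $K$, the growth of $M_j$ ensures \eqref{small}, and Lemma~\ref{lem:fit} provides $F$. The steps are summable, and $\|F_i\|\ge t_i\ge1/2$ for all $i$. Finally, every other triple of consecutive iterates is either collinear or lies within $O(1/M_j)$ of a line while its mutual distances are at least $h_j/N$. It is therefore not in $\sigma$-stable general position, which proves the last assertion.
\qed\end{pf}

The example extends to every $n>2$ by appending identity components to $F$ and $B_0$, and zeros to $x_0$. Hence $\theta^*=0$ for the interpolation methods.

Theorem~\ref{thm:secant} uses the freedom in choosing the sets $T_k$. Our last example shows that a moderate relaxation can also defeat the particular multipoint secant methods QN2 and QN3 of \cite{bk-18}, even for the identity mapping. For $n=2$, these methods take $T_{k+1}=\{k-1,k\}$ whenever the sine of the angle between the two steps exceeds $\sigma$.

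\begin{thm}\label{thm:linear}
Let $n=2$, $F(x)=x$, $\sigma\le0.15$ and $\bar\theta>1/\sqrt5$. Then Algorithm~1 with QN2 or QN3 has a run in which $\|F_k\|$ increases at every iteration.
\end{thm}

\begin{pf}
Let $\phi=(1+\sqrt5)/2$, and let $1/\tau_0,1/\tau_1,\dots$ run periodically through the values $1$, $\phi^2$, $\phi^2+1$, $2$. Put $D(\tau)=(0,1)^T-\tau(2,4)^T$. We construct a run with
$$
x_k=R_kD(\alpha_k),\qquad p_k=-R_kD(\alpha_k+\tau_k),
$$
where $\alpha_0=0$ and $R_0$ is large. Then
$$
R_{k+1}=(1-\lambda_k)R_k,\qquad\alpha_{k+1}=\alpha_k-\frac{\lambda_k\tau_k}{1-\lambda_k}.
$$
As long as $\alpha_k$ is small, the directions of $x_k$ and $p_k$ are close to those of $(0,1)^T$ and $(2,4-1/\tau_k)^T$. Consecutive vectors of the latter form make angles with sine at least $2/13>\sigma$. Moreover, $x_k^Tp_k\ge c\|x_k\|^2$ for a constant $c>0$. So $\|F_k\|$ increases, \eqref{test1} fails, and \eqref{test2} implies
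$$
\lambda_k=O\big(\min\{\eta_k,(\eta_k/R_0)^{1/2}\}\big).
$$
The sum of these bounds tends to zero as $R_0\to\infty$. Hence $\sum\lambda_k$ and all $\alpha_k$ stay small.

For $k\ge0$, define $B_{k+1}$ by $B_{k+1}D(\tau)=D(H_{k+1}(\tau))$, where $H_{k+1}$ is the affine function with
$$
H_{k+1}(\alpha_k+\tau_k)=\alpha_k+\theta_k\tau_k,\qquad H_{k+1}(\alpha_{k+1}+\tau_{k+1})=\alpha_{k+1}.
$$
The first condition says that $B_{k+1}$ acts on $s_k$ as \eqref{update} requires. The second says that $B_{k+1}p_{k+1}=-x_{k+1}$. For $k\ge1$, we also need $B_{k+1}s_{k-1}=B_ks_{k-1}$, that is,
$$
H_{k+1}(\alpha_{k-1}+\tau_{k-1})=\alpha_{k-1}+\theta_{k-1}\tau_{k-1}.
$$
This equation determines $\theta_k$. For bounded $\theta_{k-1}$, it gives
$$
\theta_k=\theta_{k-1}\frac{1/\tau_{k+1}-1/\tau_k}{1/\tau_{k+1}-1/\tau_{k-1}}+O(\lambda_{k-1}+\lambda_k).
$$
The fraction equals $\phi^{-2}$ for odd $k$ and $\phi^2$ for even $k$. Starting from $\theta_0=1+1/\sqrt5$, we obtain
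$$
\theta_k=1+\frac{(-1)^k}{\sqrt5}+O\Big(\sum_{i\le k}\lambda_i\Big),
$$
which is admissible for large $R_0$. The function $H_{k+1}$ is not constant, so $B_{k+1}$ is nonsingular.

Finally, let $B_0p_0=-x_0$, and let $B_0$ agree with $B_1$ on the orthogonal complement of $p_0$. Then \eqref{update} with $c_0=s_0$ produces $B_1$. The matrix $B_0$ is nonsingular, because $B_1^{-1}x_0$ is almost parallel to $p_1$ and hence is not orthogonal to $p_0$.
\qed\end{pf}

\section{Conclusions}
\label{sec:concl}

The more flexibly a method reuses earlier information, the less relaxation it tolerates. The tolerance is one for Broyden's method, of order $\sigma/\sqrt m$ for the multipoint secant methods, and zero for the interpolation methods. Beyond the upper bounds, convergence to a solution is itself lost. The modified relaxation \eqref{modified} restores global and superlinear convergence for both classes, at the cost of storing one more matrix.

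The two bounds in \eqref{main} differ by a factor of ten, and we have not found the exact constant. Nor have we determined the tolerance for depth $m=1$, or for the particular methods QN2 and QN3. All our counterexamples use varying $\theta_k$, so the case of a constant factor outside the range of Theorem~\ref{thm:pos} remains open. It is also open whether an interpolation method can fail when relaxation is used only to avoid exactly singular matrices.

\end{document}
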